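# A short proof of the $\mathcal O(\epsilon^{-5})$ sample complexity of a two-phase stochastic momentum-based algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cui, Wang and Xiao proposed the two-phase algorithm TStoM for nonconvex optimization with expectation constraints, and showed that it reaches a stochastic $\epsilon$-KKT point with $\mathcal O(\epsilon^{-5})$ samples. We give a short, self-contained proof of this theorem. Once the augmented Lagrangian is divided by the penalty parameter, the feasibility phase becomes the second phase with an infinite penalty. One estimate, applied twice, then proves the theorem. The same estimate gives the $\mathcal O(\epsilon^{-6})$ bound for stochastic $\epsilon$-stationary points and the error bound for the averaged constraint values. We display the dependence on the initial objective gap of the second phase, which the original statement absorbs into its constants, and show that it cannot be removed.

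**Keywords:** Nonconvex optimization, expectation constraints, recursive momentum, augmented Lagrangian, sample complexity

**MSC codes:** 90C26, 90C15, 90C30, 62L20

## 1 Introduction

The subject of this paper is the expectation-constrained problem

$$
\min_{x\in X}\ f_0(x):=f(x)+h(x)\quad\text{s.t.}\quad \mathbf c(x)=\mathbf 0,\qquad f(x)=\mathbb E_\xi[F(x;\xi)],\quad \mathbf c(x)=\mathbb E_\xi[\mathbf C(x;\xi)]. \tag{1.1}
$$

The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $h:\mathbb R^n\to\mathbb R$ is convex. The maps $F(\cdot;\xi):\mathbb R^n\to\mathbb R$ and $\mathbf C(\cdot;\xi):\mathbb R^n\to\mathbb R^m$ are continuously differentiable and need not be convex.

Recursive momentum was first developed for problems without functional constraints. Cutkosky and Orabona [5] introduce the estimator and its variance recursion. Liu et al. [10] give a short analysis of a proximal version with constant momentum and a large first batch. Xu and Xu [12] avoid that batch by letting the momentum parameter decrease. For smooth unconstrained problems, Levy et al. [8] and Jiang et al. [7] handle a decreasing momentum parameter by dividing the variance recursion by it.

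For expectation constraints, Li et al. [9] obtain an $\mathcal O(\epsilon^{-5})$ sample complexity with a double-loop augmented Lagrangian method. Alacaoglu and Wright [1] obtain $\tilde{\mathcal O}(\epsilon^{-5})$ with a single loop. They remark that the logarithm can be removed by fixed parameters and a nearly feasible start, which Shi et al. [11] use for deterministic constraints. The algorithm TStoM of Cui, Wang and Xiao [3] computes such a start in a first phase, and their main result [3, Theorem 4.2] is the bound $\mathcal O(\epsilon^{-5})$.

Later work studies other methods under other hypotheses. Cui et al. [2] reach $\mathcal O(\epsilon^{-3})$ for $X=\mathbb R^n$ and $h=0$, assuming Lipschitz Hessians and a strong linear independence constraint qualification. Curtis et al. [4] reach $\tilde{\mathcal O}(\epsilon^{-6})$ under weaker mean-square smoothness. Neither result implies the theorem of [3], and we know of no other proof of it.

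### 1.1 Contributions

The proof in [3] goes through eleven lemmas and treats the two phases separately. For Phase I it imports a convergence theorem and an intermediate estimate from [12], together with a property of gradient mappings from [6].

We rescale Phase II so that both phases become instances of one recursion, with constants bounded uniformly in the penalty parameter. Lemma 3.2 analyzes this recursion from first principles, and the theorem follows by substituting the parameters of each phase. No separate theory for Phase I, no gradient mapping and no outside convergence result is needed. Remark 4.1 compares our statement with the printed one on three points: a sign, the Phase I step constant, and the initial gap.

The ingredients of Lemma 3.2 are known. The descent inequality and the variance recursion are standard [5, 10, 12], and the residual and feasibility bounds follow [1, 3]. The division by the momentum parameter appears in [7, 8]. In particular, [7, Lemma 10] is a smooth unconstrained counterpart of Lemma 3.2, with conditions of the same form. Our contribution is the reduction of both phases to this one estimate, together with the example in section 5.

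### 1.2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf d$ for the distance between sets, $\mathcal N_X$ for the normal cone, and $[N]=\{1,\dots,N\}$. The columns of $\nabla\mathbf c$ are the constraint gradients. For a function $Z$ of a fresh sample, $\|Z\|_{\rm rms}:=(\mathbb E\|Z\|^2)^{1/2}$, where the expectation is over that sample only. Put

$$
\mathcal S(x,\lambda):=\mathbf d\big(\nabla f(x)+\partial h(x)-\nabla\mathbf c(x)\lambda,\,-\mathcal N_X(x)\big),\qquad 
\mathcal J(x):=\mathbf d\big(\nabla\mathbf c(x)\mathbf c(x),\,-\mathcal N_X(x)\big).
$$

**Definition 1.1.** A random point $x\in X$ is a *stochastic $\epsilon$-KKT point* if $\mathbb E\,\mathcal S(x,\lambda)\le\epsilon$ for some random $\lambda$, and $\mathbb E\|\mathbf c(x)\|\le\epsilon$. It is a *stochastic $\epsilon$-stationary point* if the second condition is replaced by $\mathbb E\,\mathcal J(x)\le\epsilon$.

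The following assumptions, taken from [3], hold throughout.

**Assumption 1.1.** For all $x\in X$ and all $\xi$, we have $f_0(x)\ge C^*$, $\|\mathbf C(x;\xi)\|\le M$ and $\|\nabla f(x)\|\le G$, and every element of $\partial h(x)$ has norm at most $G$. Here $M,G>0$.

**Assumption 1.2.** On $X$, the quantities $\nabla F$, $\nabla\mathbf C$, $\mathbf C$ are unbiased estimates of $\nabla f$, $\nabla\mathbf c$, $\mathbf c$. Their mean-square errors are at most $\sigma_f^2$, $\sigma_c^2$, $\sigma_c^2$, respectively.

**Assumption 1.3.** On $X$, the maps $\nabla F$, $\nabla\mathbf C$, $\mathbf C$ are Lipschitz in $x$ for the norm $\|\cdot\|_{\rm rms}$, with constants $L$, $L$, $G$, respectively. Here $L>0$.

By Jensen's inequality $\mathbf c$ is $G$-Lipschitz on $X$, so $\|\nabla\mathbf c\|\le G$ there. (If $X$ has empty interior, first project all gradients onto the subspace parallel to $X$. This changes neither the iterates nor $\mathcal S$ and $\mathcal J$.) Hence

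$$
\|\nabla F(x;\xi)\|_{\rm rms}\le G+\sigma_f,\qquad \|\nabla\mathbf C(x;\xi)\|_{\rm rms}\le G+\sigma_c. \tag{1.2}
$$

For independent samples $\zeta_1,\zeta_2$, let $\ell_0$ be the least Lipschitz constant of $x\mapsto\nabla\mathbf C(x;\zeta_1)\mathbf C(x;\zeta_2)$ on $X$ for $\|\cdot\|_{\rm rms}$. Varying one factor at a time gives

$$
\ell_0\le ML+G(G+\sigma_c)\le L_0:=\sqrt{2M^2L^2+4G^2(G^2+\sigma_c^2)}. \tag{1.3}
$$

The letter $\kappa$ denotes a positive constant that may change from line to line, and $p\lesssim q$ and $p=\mathcal O(q)$ both mean $p\le\kappa q$. These constants may depend on the problem, on the starting point of TStoM and on the fixed parameters $\rho,\eta,\alpha,\tau,v$ below. They never depend on the numbers of iterations or on the penalty parameter.

### 1.3 Outline

Section 2 writes both phases of TStoM as one recursion, and section 3 analyzes it. Section 4 deduces the complexity bounds. Section 5 shows that the initial gap must appear in them, and section 6 concludes.

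## 2 The two phases of TStoM as one recursion

Fix $\mu\in[0,1]$, and let $\omega=(\xi,\zeta_1,\zeta_2)$ consist of three independent samples. Define

$$
\begin{aligned}
\phi(x,\lambda)&:=\tfrac12\|\mathbf c(x)\|^2+\mu\big(f(x)-\lambda^{\mathsf T}\mathbf c(x)\big),\\
g(x,\lambda;\omega)&:=\nabla\mathbf C(x;\zeta_1)\mathbf C(x;\zeta_2)+\mu\big(\nabla F(x;\xi)-\nabla\mathbf C(x;\zeta_1)\lambda\big).
\end{aligned}
$$

In the recursion below, every sample is drawn independently of the past.

**Algorithm 2.1** (one phase)

*Input:* $\mu$, a possibly random point $x^1\in X$, integers $N,b\ge1$, and parameters $\rho>0$, $s_k>0$, $\alpha_k,\tau_k\in(0,1)$.

Set $\lambda^1=\mathbf 0$ and $y^1=\mathbf C(x^1;\theta^0)$. Let $d^1$ be the average of $g(x^1,\lambda^1;\omega)$ over $b$ independent draws of $\omega$. For $k\in[N]$, compute

$$
x^{k+1}=\arg\min_{x\in X}\Big\{\langle d^k,x\rangle+\mu h(x)+\frac{1}{2s_k}\|x-x^k\|^2\Big\}, \tag{2.1}
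$$

$$
y^{k+1}=(1-\tau_k)y^k+\tau_k\mathbf C(x^{k+1};\theta^k),\qquad \lambda^{k+1}=\lambda^k-\frac{\rho}{N}\,y^{k+1}, \tag{2.2}
$$

$$
d^{k+1}=g(x^{k+1},\lambda^{k+1};\omega^{k+1})+(1-\alpha_k)\big(d^k-g(x^k,\lambda^k;\omega^{k+1})\big). \tag{2.3}
$$

*Output:* $x^{R+1}$, where $R$ is uniform on $[N]$ and independent of the run.

TStoM [3, Algorithm 2.1], with constant penalty $\beta\ge1$ and dual step $\rho/K$, consists of two runs of this recursion.

- **Phase I** starts from a given $z^1\in X$ and uses $\mu=0$, $N=T$, $b=1$, $s_k=1/V$ and $\alpha_k=\gamma_k$. The multiplier has no effect, so (2.2) is skipped. What remains is [3, (2.1)–(2.2)].
- **Phase II** starts from the output of Phase I and uses $\mu=1/\beta$, $N=K$ and $s_k=\beta\eta_k$, where $\eta_k$ is the primal step of [3]. Indeed, $\beta(\phi+\mu h)$ is the augmented Lagrangian and $\beta d^k$ is the direction [3, (2.4)]. Subproblem (2.1) is [3, (2.5)] divided by $\beta$.

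We track the step, the gradient error and the residual:

$$
\begin{gathered}
u^k:=x^{k+1}-x^k,\qquad \varepsilon^k:=d^k-\nabla_x\phi(x^k,\lambda^k),\\
r_k:=\mathbf d\big(\nabla_x\phi(x^{k+1},\lambda^{k+1})+\mu\,\partial h(x^{k+1}),\,-\mathcal N_X(x^{k+1})\big).
\end{gathered}
$$

Each $y^k$ is a convex combination of vectors of norm at most $M$. Therefore

$$
\|\lambda^{k+1}-\lambda^k\|\le\rho M/N,\qquad \|\lambda^{k+1}\|\le\rho M\qquad(k\in[N]). \tag{2.4}
$$

The residual controls both criticality measures. The triangle inequality and the fact that $\mathcal N_X$ is a cone give

$$
\mathcal J(x^{k+1})\le r_k+\mu G(2+\rho M),\qquad \mathcal S(x^{k+1},\bar\lambda^{k+1})=r_k/\mu, \tag{2.5}
$$

where the second relation is for $\mu>0$ and $\bar\lambda^{k+1}:=\lambda^{k+1}-\mathbf c(x^{k+1})/\mu$.

## 3 Auxiliary lemmas

The first lemma restates the assumptions in terms of $g$. Put $\ell:=\ell_0+\mu L(1+\rho M)$.

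**Lemma 3.1.** *Let $x,x'\in X$ and $\|\lambda\|,\|\lambda'\|\le\rho M$. Then $\mathbb E_\omega[g(x,\lambda;\omega)]=\nabla_x\phi(x,\lambda)$, $\|g(x,\lambda;\omega)\|_{\rm rms}\le\kappa$, and*

$$
\|g(x',\lambda';\omega)-g(x,\lambda;\omega)\|_{\rm rms}\le\ell\|x'-x\|+\kappa\mu\|\lambda'-\lambda\|.
$$

*The last bound also holds for $\|\nabla_x\phi(x',\lambda')-\nabla_x\phi(x,\lambda)\|$.*

*Proof.* Unbiasedness follows from the independence of $\zeta_1$ and $\zeta_2$. Boundedness follows from (1.2) and $\|\mathbf C\|\le M$. In the norm $\|\cdot\|_{\rm rms}$, the first term of $g$ changes by at most $\ell_0\|x'-x\|$. The coefficient of $\mu$ changes by at most $L(1+\rho M)\|x'-x\|+(G+\sigma_c)\|\lambda'-\lambda\|$. Jensen's inequality gives the claim for $\nabla_x\phi$. □

The next lemma contains the whole convergence analysis. Let $D:=\mathbb E f_0(x^1)-C^*$ denote the initial gap.

**Lemma 3.2.** *Set $\alpha_0:=\alpha_1$. Suppose that for some $s>0$ and all $k\in[N]$,*

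$$
\frac s2\le s_k\le s,\qquad s\ell\le\frac18,\qquad \max\Big\{4s^2\ell^2,\frac\mu N\Big\}\le\alpha_k\le\frac23,\qquad \frac1{\alpha_k}-\frac1{\alpha_{k-1}}\le\frac23. \tag{3.1}
$$

*Then Algorithm 2.1 satisfies*

$$
\mathbb E[r_R^2]+\frac{\mathbb E\|u^R\|^2}{s^2}\ \lesssim\ \frac{\mathbb E\|\mathbf c(x^1)\|^2+\mu(1+D)}{sN}+\frac1{b\alpha_1N}+\frac1N\sum_{k=1}^N\alpha_k, \tag{3.2}
$$

*with a constant that depends only on $G,L,M,\sigma_f,\sigma_c,\rho$.*

*Proof.* The optimality condition of (2.1) is

$$
-d^k-u^k/s_k\in\mu\,\partial h(x^{k+1})+\mathcal N_X(x^{k+1}). \tag{3.3}
$$

Taking the inner product with $u^k$, and using convexity and $s_k\le s$, we get

$$
\mu h(x^{k+1})-\mu h(x^k)\le-\langle d^k,u^k\rangle-\|u^k\|^2/s. \tag{3.4}
$$

Put $e_k:=\mathbb E\|\varepsilon^k\|^2$, $E:=\sum_{k=1}^Ne_k$ and $U:=s^{-2}\sum_{k=1}^N\mathbb E\|u^k\|^2$. These are finite, because $d^k$ is square integrable by Lemma 3.1, and $\|u^k\|\le s(\|d^k\|+G)$ by (3.4). We bound $U$ in terms of $E$, and then $E$ in terms of $U$.

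*Descent.* Let $\Phi_k:=\phi(x^k,\lambda^k)+\mu h(x^k)$. The gradient of $\phi(\cdot,\lambda^k)$ is $\ell$-Lipschitz on $X$. By (2.4), the dual update changes $\phi$ by at most $\mu\rho M^2/N$. Hence (3.4), Young's inequality and $s\ell\le1/8$ give

$$
\begin{aligned}
\Phi_{k+1}-\Phi_k&\le-\langle\varepsilon^k,u^k\rangle-\Big(\frac1s-\frac\ell2\Big)\|u^k\|^2+\frac{\mu\rho M^2}N\\
&\le\frac s2\|\varepsilon^k\|^2-\frac7{16s}\|u^k\|^2+\frac{\mu\rho M^2}N .
\end{aligned}
$$

We have $\Phi_1=\frac12\|\mathbf c(x^1)\|^2+\mu f_0(x^1)$ and $\Phi_{N+1}\ge\mu(C^*-\rho M^2)$. Summing over $k$ and taking expectations yields

$$
\frac78\,U\le E+\frac{\mathbb E\|\mathbf c(x^1)\|^2+2\mu(D+2\rho M^2)}{s}. \tag{3.5}
$$

*Variance.* Condition on everything drawn before $\omega=\omega^{k+1}$. By (2.3), $\varepsilon^{k+1}=(1-\alpha_k)\varepsilon^k+Z-\mathbb E_\omega Z$, where

$$
Z:=g(x^{k+1},\lambda^{k+1};\omega)-g(x^k,\lambda^k;\omega)+\alpha_k\,g(x^k,\lambda^k;\omega).
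$$

Lemma 3.1, (2.4) and $\mu/N\le\alpha_k$ give $\|Z\|_{\rm rms}\le\ell\|u^k\|+\kappa\alpha_k$. The term $Z-\mathbb E_\omega Z$ has conditional mean zero and conditional second moment at most $\|Z\|_{\rm rms}^2$. Therefore

$$
e_{k+1}\le(1-\alpha_k)^2e_k+2\ell^2\,\mathbb E\|u^k\|^2+\kappa\alpha_k^2 .
$$

Now divide by $\alpha_k$. By (3.1), $(1-\alpha_k)^2/\alpha_k=1/\alpha_k-2+\alpha_k\le1/\alpha_{k-1}-2/3$ and $2\ell^2/\alpha_k\le1/(2s^2)$. Thus

$$
\frac23\,e_k\le\frac{e_k}{\alpha_{k-1}}-\frac{e_{k+1}}{\alpha_k}+\frac{\mathbb E\|u^k\|^2}{2s^2}+\kappa\alpha_k .
$$

Summing over $k$ and using $e_1\le\kappa/b$, we obtain

$$
E\le\frac34\,U+\kappa\Big(\frac1{b\alpha_1}+\sum_{k=1}^N\alpha_k\Big). \tag{3.6}
$$

*Residual.* Since $3/4<7/8$, inequalities (3.5) and (3.6) bound both $U/N$ and $E/N$ by a constant times the right side of (3.2). Finally, (3.3), Lemma 3.1, (2.4) and (3.1) give

$$
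r_k\le\|\nabla_x\phi(x^{k+1},\lambda^{k+1})-d^k-u^k/s_k\|\le\|\varepsilon^k\|+3\|u^k\|/s+\kappa\alpha_k .
$$

Squaring, averaging over $k$ and using $\alpha_k^2\le\alpha_k$ proves (3.2). □

## 4 Sample complexity analysis

From now on, $x^1$ and $D$ refer to Phase II, and $K$ exceeds a constant threshold. The penalty is $\beta=1/\mu=K^{1/6}$ or $K^{1/5}$. In both cases, the Phase II parameters of [3] read

$$
s_k=\beta\eta_k=\frac{\eta\mu^2}{\tilde L_k},\qquad \alpha_k=\frac{4\alpha\eta^2\mu^4}{1-\eta\mu^2}, \tag{4.1}
$$

where

$$
\tilde L_k:=\tilde L+\mu L\big(1+\sqrt2M\rho(k-1)/K\big),\qquad \tilde L:=\sqrt2\max\{G^2+ML,\,L_0\}.
$$

We allow any constants $\rho,\eta>0$ and $\alpha\ge1$, which includes the ranges in [3]. We use only the bounds $\tilde L\le\tilde L_k\le2\tilde L$, so $\tilde L_k$ may also be frozen at one value of $k$.

Conditions (3.1) hold with $s=\eta\mu^2/\tilde L$. Indeed, as $K\to\infty$, we have $\tilde L_k\to\tilde L$ uniformly in $k$, and $\ell\to\ell_0<\tilde L$ by (1.3). So for large $K$ we have $s/2\le s_k\le s$ and $\alpha_k\ge4s^2\tilde L^2\ge4s^2\ell^2$. The other conditions hold because $s\to0$, $\alpha_k$ is independent of $k$ and of exact order $\mu^4$, and $\mu/K\le\mu^6$. Lemma 3.2 therefore gives

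$$
\mathbb E[r_R^2]+\frac{\mathbb E\|u^R\|^2}{\mu^4}\ \lesssim\ \frac{\mathbb E\|\mathbf c(x^1)\|^2+\mu(1+D)}{\mu^2K}+\frac1{b\mu^4K}+\mu^4 . \tag{4.2}
$$

The two phases together draw $\mathcal O(T+b+K)$ samples.

### 4.1 Towards a stochastic $\epsilon$-stationary point

Without Phase I, estimate (4.2) gives [3, Theorem 4.1].

**Theorem 4.1.** *Under Assumptions 1.1–1.3, run Phase II from $x^1=z^1$ with (4.1), $\beta=K^{1/6}$ and $b=\lceil K^{1/3}\rceil$. Then*

$$
\mathbb E[\mathcal S^2(x^{R+1},\bar\lambda^{R+1})]=\mathcal O(K^{-1/3}),\qquad \mathbb E[\mathcal J^2(x^{R+1})]=\mathcal O(K^{-1/3}).
$$

*Hence $\mathcal O(\epsilon^{-6})$ samples suffice for a stochastic $\epsilon$-stationary point.*

*Proof.* Here $K=\mu^{-6}$, $b\ge\mu^{-2}$, $\|\mathbf c(x^1)\|\le M$, and $D$ is a constant. Thus (4.2) gives $\mathbb E[r_R^2]\lesssim\mu^4$. By (2.5), both expectations are $\mathcal O(\mu^2)$. The sample bound follows from Jensen's inequality. □

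### 4.2 Towards a stochastic $\epsilon$-KKT point

Approximate feasibility comes from the nonsingularity condition of [3].

**Assumption 4.1.** For some $\nu>0$, the inequality $\mathcal J(x)\ge\nu\|\mathbf c(x)\|$ holds on $X$.

The Phase I parameters are

$$
T=\lceil K^{3/10}\rceil,\qquad \gamma_t=3\big[(t+2)^{1/3}-(t+1)^{1/3}\big],\qquad V=vT^{1/3}, \tag{4.3}
$$

where $v>2\ell_0$ is any constant. By (1.3), the value $v=4(G^2+ML)$ of [3] qualifies once the upper bound $G$ is taken to be at least $\sigma_c$. We can now prove the main result, [3, Theorem 4.2].

**Theorem 4.2.** *Under Assumptions 1.1–1.3 and 4.1, run TStoM with (4.1), (4.3), $\beta=K^{1/5}$ and $b=\lceil K^{3/5}\rceil$. Then*

$$
\mathbb E[\mathcal S^2(x^{R+1},\bar\lambda^{R+1})]=\mathcal O\big((1+D)K^{-2/5}\big), \tag{4.4}
$$

$$
\mathbb E\|\mathbf c(x^{R+1})\|^2=\mathcal O(K^{-2/5}). \tag{4.5}
$$

*Hence, with the initial gap $D$ counted among the constants as in [3], $\mathcal O(\epsilon^{-5})$ samples suffice for a stochastic $\epsilon$-KKT point.*

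*Proof.* *Phase I.* We check (3.1) with $\mu=0$, $\ell=\ell_0$ and $s=1/V$. Put $a_j=(t+j)^{1/3}$. Then $1/\gamma_t=(a_1^2+a_1a_2+a_2^2)/3$, so $(T+2)^{-2/3}\le\gamma_t\le2^{-2/3}<2/3$ for $t\in[T]$. Moreover,

$$
\frac1{\gamma_{t+1}}-\frac1{\gamma_t}=\frac{(a_3-a_1)(a_1+a_2+a_3)}3=\frac23\cdot\frac{a_1+a_2+a_3}{a_1^2+a_1a_3+a_3^2}\le\frac23 .
$$

Since $v>2\ell_0$, for large $T$ we also have $4s^2\ell_0^2\le(T+2)^{-2/3}$ and $s\ell_0\le1/8$.

Lemma 3.2 therefore applies. As $\|\mathbf c\|\le M$ and $\sum_{t=1}^T\gamma_t\le3(T+2)^{1/3}$, the right side of (3.2) is $\mathcal O(T^{-2/3})$. By Assumption 4.1 and (2.5), the output $x^1$ of Phase I satisfies

$$
\nu^2\,\mathbb E\|\mathbf c(x^1)\|^2\le\mathbb E[\mathcal J^2(x^1)]\lesssim T^{-2/3}\le K^{-1/5}.
$$

Estimate (3.2) also shows that the $T$ steps have mean length $\mathcal O(sT^{-1/3})$, so $\mathbb E\|x^1-z^1\|\lesssim T^{1/3}$. Since $f_0$ is $2G$-Lipschitz on $X$, it follows that $D\lesssim K^{1/10}$ in all cases.

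*Phase II.* Now $K=\mu^{-5}$, $b\ge\mu^{-3}$ and $\mathbb E\|\mathbf c(x^1)\|^2\lesssim\mu$. Thus (4.2) becomes

$$
\mathbb E[r_R^2]+\mu^{-4}\,\mathbb E\|u^R\|^2\lesssim(1+D)\mu^4. \tag{4.6}
$$

By (2.5), this gives (4.4). Assumption 4.1, (2.5) and $D\lesssim\mu^{-1/2}$ give

$$
\mathbb E\|\mathbf c(x^{R+1})\|^2\lesssim(1+D)\mu^4+\mu^2\lesssim\mu^2,
$$

which is (4.5). For bounded $D$, Jensen's inequality shows that some $K=\mathcal O(\epsilon^{-5})$ meets Definition 1.1. The number of samples is $\mathcal O(K)$. □

**Remark 4.1.** The statement above differs from the printed one in three details.

(i) *The sign of $\gamma_t$.* In [3, Lemma 4.4], the two cube roots appear in the opposite order, which makes $\gamma_t$ negative. The algorithm requires $\gamma_t\in(0,1)$, so we have corrected the sign.

(ii) *The constant in $V$.* The constant $G$ enters the assumptions only as an upper bound, so taking $G\ge\sigma_c$ excludes no problem. A condition of this kind is implicit in [3], which applies [12] with $G^2+ML$ in the role of the mean-square smoothness constant. When it is such a constant, we have $\ell_0\le G^2+ML$, and $v=4(G^2+ML)$ qualifies without enlarging $G$. We make no claim for $v\le2\ell_0$.

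(iii) *The initial gap.* The bound [3, (4.3)] behind the original theorem contains $f_0(x^1)-C^*$, which is then absorbed into $\mathcal O(\cdot)$. The gap is bounded independently of $K$ when $f_0$ is bounded above on $X$, for example when $X$ is bounded. In general Phase I can make it grow, and section 5 shows that (4.4) is false without the factor $1+D$. The count $\mathcal O(\epsilon^{-5})$ is therefore stated for bounded $D$.

Estimate (4.6) also gives [3, Proposition 4.1], by the moving-average recursion used there.

**Proposition 4.1.** *In Theorem 4.2, let $\tau_k=2\tau\eta\mu^2(1-\eta\mu^2)^{-1/2}$ with a constant $\tau>0$. Then $\mathbb E\|y^{R+1}-\mathbf c(x^{R+1})\|=\mathcal O(I^{-1/5})$, where $I$ is the total number of samples.*

*Proof.* Put $\delta^k=y^k-\mathbf c(x^k)$. By (2.2),

$$
\delta^{k+1}=(1-\tau_1)\big(\delta^k+\mathbf c(x^k)-\mathbf c(x^{k+1})\big)+\tau_1\big(\mathbf C(x^{k+1};\theta^k)-\mathbf c(x^{k+1})\big).
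$$

The last term has conditional mean zero, so convexity of $\|\cdot\|^2$ gives

$$
\mathbb E\|\delta^{k+1}\|^2\le(1-\tau_1)\,\mathbb E\|\delta^k\|^2+G^2\,\mathbb E\|u^k\|^2/\tau_1+\tau_1^2\sigma_c^2 .
$$

Sum over $k$ and divide by $\tau_1K$. Using $\mathbb E\|\delta^1\|^2\le\sigma_c^2$, (4.6) and $D\lesssim\mu^{-1/2}$, we get

$$
\mathbb E\|\delta^{R+1}\|^2\lesssim\frac1{\tau_1K}+\frac{\mathbb E\|u^R\|^2}{\tau_1^2}+\tau_1\lesssim\mu^2=K^{-2/5}.
$$

The claim follows from Jensen's inequality and $I\lesssim K$. □

## 5 Dependence on the initial gap

This section is not used in the proofs above. It shows that the factor $1+D$ in (4.4) is a property of the algorithm.

**Proposition 5.1.** *There is a problem satisfying Assumptions 1.1–1.3 and 4.1 on which the run in Theorem 4.2 has $D\gtrsim K^{1/20}$ and $\mathbb E[\mathcal S^2(x^{R+1},\bar\lambda^{R+1})]\gtrsim DK^{-2/5}$.*

*Proof.* Take $X=\mathbb R$, $h=0$, $z^1=0$, $\xi$ uniform on $[0,2\pi]$, and

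$$
F(x;\xi)=\sqrt{1+x^2},\qquad \mathbf C(x;\xi)=\big(\cos(x+\xi),\ \sin(x+\xi)\big)^{\mathsf T}.
$$

Then $\mathbf c\equiv\mathbf 0$ and $\mathcal S(x,\lambda)=|f'(x)|$. All the assumptions hold with every constant equal to $1$, and $\mathbb E|x^1|-1\le D\le\mathbb E|x^1|$.

*Phase I moves far from the origin.* Its sampled gradient is $\sin(\zeta_2-\zeta_1)$ at every point. Call the successive values $w_1,w_2,\dots$. They are independent and centered, with $\mathbb Ew_j^2=1/2$ and $\mathbb Ew_j^4=3/8$.

By (2.3), the $t$-th direction is a convex combination of $w_1,\dots,w_t$ with deterministic weights. The iterate after $t$ steps is therefore $-Y_t/V$, where $Y_t=\sum_{j\le t}q_jw_j$ with $q_j\ge0$ and $\sum_jq_j=t$. The Cauchy–Schwarz inequality gives $\mathbb EY_t^2\ge t/2$, and expanding the fourth power gives $\mathbb EY_t^4\le3(\mathbb EY_t^2)^2$. By Hölder's inequality,

$$
\mathbb E|Y_t|\ge(\mathbb EY_t^2)^{3/2}(\mathbb EY_t^4)^{-1/2}\ge\sqrt{t/6}.
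$$

Averaging over $t\in[T]$ yields $\mathbb E|x^1|\gtrsim T^{1/6}\ge K^{1/20}$. Also, $|x^1|\le T/V\lesssim K^{1/5}$ always.

*Phase II is slow to return.* Let $\mu=K^{-1/5}$, and condition on $x^1=a$ with $|a|\ge2$. Applied with this starting point, (4.2) gives

$$
\sum_{k=1}^K\mathbb E|u^k|^2\le\kappa_0|a|\mu^3,
$$

with $\kappa_0$ independent of $a$ and $K$. Let $J=\lfloor|a|/(8\kappa_0\mu^3)\rfloor$. For large $K$, we have $1\le J\le K$.

By the Cauchy–Schwarz inequality, $\mathbb E(\sum_{k\le J}|u^k|)^2\le a^2/8$. By Markov's inequality, the first $J$ steps have total length at most $|a|/2$ with probability at least $1/2$. On that event, $|x^{k+1}|\ge1$ and hence $f'(x^{k+1})^2\ge1/2$ for all $k\in[J]$. Thus

$$
\mathbb E\big[f'(x^{R+1})^2\,\big|\,x^1=a\big]\ge\frac J{4K}\gtrsim|a|\,K^{-2/5}.
$$

Taking the expectation over $x^1$ gives $\mathbb E[f'(x^{R+1})^2]\gtrsim(\mathbb E|x^1|-2)K^{-2/5}\gtrsim DK^{-2/5}$. □

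## 6 Conclusion

After rescaling by the penalty parameter, the two phases of TStoM are the same recursion, run first with $\mu=0$ and then with $\mu=1/\beta$. One descent inequality and one variance inequality analyze this recursion, and the three complexity results of [3] follow from the resulting estimate. The stationarity bound depends linearly on the objective gap left by Phase I, and an example attains this dependence.
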